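# The Complexity of Decentralized Control with Random Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two agents controlling a Markov process that is thrown back to its initial state with probability $p>0$ at every step. Each agent has a private, possibly unreliable alarm for this event. Resets and alarms follow a fixed law, independently from step to step. Rewards lie in $[0,1]$, and the other observations may depend on the whole transition, as in the model of Bernstein, Givan, Immerman and Zilberstein.

We find the exact threshold for approximating the optimal reward per step. It is the best probability $\sigma$ with which the agents, acting online and without communication, can settle on the same reset. For every constant ratio below $\sigma$, the associated gap problem is in NP. For every constant ratio between $\sigma$ and 1, it is NEXP-complete for horizons less than the number of states and undecidable for the long-run average, even when the state is jointly observable. Without alarms $\sigma=p$, and $\sigma=1$ exactly when the alarms can make a reset common knowledge.

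## 1 Introduction

In a decentralized partially observable Markov decision process (DEC-POMDP), cooperating agents control one process, and each acts on its own observations. A DEC-MDP is the special case in which the agents' current observations together identify the state. Bernstein, Givan, Immerman and Zilberstein (2002) proved that short-horizon planning for two agents is NEXP-complete in both models, and noted that the infinite-horizon problems are undecidable. For DEC-POMDPs, approximation is also NEXP-hard (Rabinovich, Goldman & Rosenschein, 2003), and even qualitative infinite-horizon questions are undecidable (Hermanns, Krčál & Vester, 2016).

The proof of Bernstein et al. needs a process with a long memory. The process gives each agent an address, stores one bit of it, and much later asks the agent to repeat the address. A restart in between would erase the stored bits. Many controlled systems are restarted often: devices reboot, connections drop and buffers are flushed. Suppose, then, that the state returns to its initial value with probability $p$ at every step, and that each agent has a private detector for this event, which we call an *alarm*.

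When information is centralized or shared, forgetting is known to help. Stability of the filter makes finite-memory policies nearly optimal for a single agent (Kara & Yüksel, 2022; Golowich, Moitra & Rohatgi, 2022). Liu and Zhang (2023) extended this approach to agents that share information. Chatterjee, Lurie, Saona and Ziliotto (2026) showed that a reset condition of Doeblin type makes the long-run value approximable in games with public signals.

How much do resets help agents who share nothing, and how good must the alarms be? We have not found this question in the literature. Its answer is given by a game in which the controlled process plays no part. Each agent watches its own alarms and marks some of the steps as they go by. The agents win if their last marks fall on the same step and a reset occurred at that step. Let $\sigma$ be the supremum of their winning probability.

We prove that $\sigma$ is the threshold ratio for approximating the optimal reward per step. Below it, planning over a constant horizon suffices, and the gap problem is in NP. Above it, the problem is NEXP-complete for short horizons and undecidable for the long-run average. The results concern two agents, rewards in $[0,1]$, and resets and alarms that are independent across steps. A reset changes only the next state. Observations still come from the observation table of the process, which may depend on the previous state and actions, and the lower bounds use this dependence.

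Three cases illustrate the threshold.

- With no alarms, $\sigma=p$. Telling just one agent about every reset leaves $\sigma=p$.
- If $p=1/2$ and each agent independently detects 99% of the resets, with no false alarms, then $0.98\le\sigma\le0.99$.
- Arbitrarily good approximation of the long-run value is possible exactly when a reset can be common knowledge in the sense of Aumann (1976). No finite depth of "each knows that the other knows" is enough.

The gap between deep mutual knowledge and common knowledge is familiar from coordinated attack (Halpern & Moses, 1990) and the electronic mail game (Rubinstein, 1989). Our marking game is an online relative of correlated sampling (Broder, 1997; Bavarian et al., 2020). Our reduction borrows the idea of storing a verifier's memory with the provers in authenticated form (Condon & Lipton, 1989; Feige & Shamir, 1992). The additional task is to ensure that cheating, however often it is attempted, succeeds essentially no more often than play in the marking game.

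Section 2 states the hardness results we use, and Section 3 defines the model. Section 4 studies $\sigma$ and proves the upper bound. Section 5 proves the matching lower bounds, and Section 6 discusses what remains open.

## 2 Computational Complexity

We express approximation through *promise problems*, which have disjoint sets of "yes" and "no" instances. Such a problem is in NP, is in NEXP, or is decidable if some language of that kind contains all the "yes" instances and none of the "no" instances. NEXP-hardness refers to polynomial-time many-one reductions. Our lower bounds start from two published results.

**Fact 1 (Berger, 1966).** Given a finite set of tile types with horizontal and vertical compatibility relations, it is undecidable whether the plane has a consistent tiling.

By compactness, if the plane has no consistent tiling, then some finite square has none.

**Fact 2 (Babai, Fortnow & Lund, 1991).** Every language in NEXP has a probabilistic polynomial-time oracle machine $M$ with the following properties. For an input in the language, some oracle makes $M$ accept with probability 1. For any other input, every oracle makes $M$ accept with probability at most $1/2$.

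## 3 Decentralized Models with Resets

We use the model of Bernstein et al. (2002), with normalized rewards. A two-agent DEC-POMDP $D$ has the following components. All tables are rational and listed explicitly.

- A finite state set $S$, with initial state $s_0$.
- Finite action sets $A_1,A_2$ and observation sets $\Omega_1,\Omega_2$. We write $a=(a_1,a_2)$ for a joint action.
- Transition probabilities $P(s,a,s')$ and rewards $R(s,a,s')\in[0,1]$.
- For every triple $(s,a,s')$, a distribution $O(s,a,s',\cdot,\cdot)$ on $\Omega_1\times\Omega_2$.

It is a DEC-MDP if some map $J$ satisfies $J(o_1,o_2)=s'$ whenever $O(s,a,s',o_1,o_2)>0$.

A local policy maps an agent's observation sequences to its actions, and a joint policy is a pair of local policies. Randomness that is independent of the process cannot raise the optimum, even if it is shared, because it can be fixed at its best value.

**Definition:** A *reset law* is a rational distribution $\nu$ of a triple $(Z,Y^1,Y^2)$. Here $Z\in\{0,1\}$, the *alarms* $Y^1,Y^2$ range over finite sets, and $p=\Pr[Z=1]>0$.

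**Definition:** The process $D^\nu$ is in state $s_0$ at time 0. Step $t$ leads from time $t$ to time $t+1$ as follows.

1. In the current state $s$, the agents choose a joint action $a$.
2. A fresh triple $(Z_{t+1},Y^1_{t+1},Y^2_{t+1})$ is drawn from $\nu$.
3. If $Z_{t+1}=1$, the next state $s'$ is $s_0$. Otherwise it is drawn from $P(s,a,\cdot)$. The reward is $R(s,a,s')$.
4. A pair $(o_1,o_2)$ is drawn from $O(s,a,s',\cdot,\cdot)$, and agent $i$ observes $(o_i,Y^i_{t+1})$.

Thus $D^\nu$ is a DEC-POMDP on the same states, and it is a DEC-MDP if $D$ is. Let $V_T$ be its optimal expected total reward over steps $0,\dots,T-1$. Put $v_T=V_T/T$ and $v_\infty=\lim_T v_T$. Lemma 2 below shows that the limit exists.

**Definition:** Fix $\nu$ and rationals $K\in(0,1]$ and $\gamma\in(0,1)$. An instance of $\mathrm{GAP}(\nu,K,\gamma)$ is a process $D$ and a horizon $T$. The answer is "yes" if $v_T\ge K$ and "no" if $v_T\le\gamma K$. In the *short-horizon* version $T<|S|$. In the *long-run* version $T=\infty$.

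## 4 Agreeing on a Reset

**Definition:** A *marking rule* for agent $i$ decides, for each $t\ge1$, whether to mark time $t$ as a function of $Y^i_1,\dots,Y^i_t$. Given two rules and a length $n$, let $\tau_i$ be the last time in $\{1,\dots,n\}$ that agent $i$ marks, or 0 if there is none. The rules *succeed* if $\tau_1=\tau_2\ge1$ and $Z_{\tau_1}=1$. The *agreement probability* $\sigma=\sigma(\nu)$ is the supremum of the probability of success over all rules and all $n$.

Again, randomness independent of the triples does not help. Marking only time 1 shows that $\sigma\ge p$. If one agent's alarm is constant, then so is its $\tau_i$, and hence $\sigma=p$.

In general, one step of $\nu$ determines $1-\sigma$ up to a factor of two. Define

$$\alpha=\max_{E_1,E_2}\ \frac{\Pr[Z=1,\ Y^1\in E_1,\ Y^2\in E_2]}{\Pr[Y^1\in E_1\ \text{or}\ Y^2\in E_2]},$$

where $E_1,E_2$ range over sets of alarm values for which the denominator is positive.

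We say that *a reset can be common knowledge* if, for some $E_1,E_2$, the events $\{Y^1\in E_1\}$ and $\{Y^2\in E_2\}$ coincide almost surely, have positive probability, and imply $Z=1$. This is the same as $\alpha=1$.

**Lemma 1.** *We have $\alpha\le\sigma\le 2\alpha/(1+\alpha)$. In particular, $\sigma=1$ if and only if a reset can be common knowledge.*

**Proof:** Take maximizing sets $E_1,E_2$, and let agent $i$ mark whenever its alarm is in $E_i$. Given that $t$ is the last time anyone marks, the rules succeed with probability $\alpha$. The probability that somebody marks tends to 1 as $n$ grows, so $\sigma\ge\alpha$.

Now take any rules and any $n$, and let $x$ be the probability of success. Once all triples except the $t$th are fixed, the event $\tau_i=t$ has the form $Y^i_t\in E_i$. Therefore

$$\Pr[\tau_1=\tau_2=t,\ Z_t=1]\le\alpha\Pr[\tau_1=t\text{ or }\tau_2=t].$$

Summing over $t\ge1$ gives $x\le\alpha(2-\Pr[\tau_1=\tau_2\ge1])\le\alpha(2-x)$. □

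For example, suppose that each alarm rings with probability $d$ at a reset, independently of the other, and never rings otherwise. Checking the possible sets gives $\alpha=\max\{p,\,d/(2-d)\}$. When the second term is the larger one, $d/(2-d)\le\sigma\le d$.

For another example, let $(Y^1,Y^2)$ be a uniformly random edge of a long path, viewed as a bipartite graph, and let $Z=0$ on the first edge only. At the far end, the reset is mutually known to a depth that grows with the length of the path. Nevertheless $\alpha<1$.

The next two lemmas compare a long horizon with a short one.

**Lemma 2.** *Under any joint policy, and conditional on everything up to time $t$, the expected reward of steps $t,\dots,t+L-1$ is at most $V_L+1/p$. Consequently $V_T\le\lceil T/L\rceil(V_L+1/p)$, and $v_\infty$ exists.*

**Proof:** Let $t'>t$ be the time of the next reset. Steps $t,\dots,t'-1$ earn at most $t'-t$, which has mean $1/p$. Now condition on everything up to time $t'$. The state is $s_0$, and the two local policies, with their past observations fixed, form a joint policy for a new run. So the next $L$ steps earn at most $V_L$ in expectation. Since rewards are nonnegative, the first assertion follows.

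Summing over blocks gives the bound on $V_T$. The sequence $V_T+1/p$ is subadditive, so $V_T/T$ converges. □

**Lemma 3.** *Suppose two marking rules succeed with probability $\sigma'$ at length $n$. There is a constant $C$, depending only on $\nu$ and $n$, such that for all $D$, $L$ and $T$,*

$$V_T\ge\Big\lfloor \frac{T}{L+n}\Big\rfloor(\sigma'V_L-C).$$

**Proof:** Let $\delta=(\delta_1,\delta_2)$ be optimal for horizon $L$. The marking rules may look at alarms that come after the marked time, so we first bound the effect of conditioning on them.

For a sequence $u$ of $k\le n$ triples with positive probability, let $G(u)$ be the expected $L$-step reward of $\delta$ given that the first $k$ triples are $u$. Put $\beta=n+1/p$. By Lemma 2, the numbers $V_L+\beta-G(u)$ are nonnegative. For fixed $k$ their mean is $\beta$. If $\mu$ is the least positive probability in $\nu$, it follows that

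$$G(u)\ge V_L-C,\qquad\text{where } C=\beta\mu^{-n}.$$

Divide time into blocks of $L+n$ steps. In the block that begins at time $b$, each agent applies its marking rule to the alarms of times $b+1,\dots,b+n$. Whenever it marks, it discards its history and starts $\delta_i$ afresh. Where this does not specify an action, it acts arbitrarily.

Condition on these $n$ triples, and suppose the rules succeed with last mark $b+j$. Steps $b+j,\dots,b+j+L-1$ lie inside the block. They are distributed as a run of $\delta$ from $s_0$, conditioned on its first $n-j$ triples. So each block earns at least $\sigma'(V_L-C)$ in expectation. □

**Theorem 1.** *For every reset law $\nu$ and every $\varepsilon>0$, there are constants $L$ and $T_0$ such that, for all two-agent DEC-POMDPs with rewards in $[0,1]$ and all $T_0\le T\le\infty$,*

$$\sigma v_L-\varepsilon\le v_T\le v_L+\varepsilon.$$

*If $\gamma<\sigma(\nu)$, both versions of $\mathrm{GAP}(\nu,K,\gamma)$ are in NP.*

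**Proof:** Choose rules with $\sigma'\ge\sigma-\varepsilon/2$. In Lemmas 2 and 3, take $L$ large and then $T_0$ large. Because $v_L\in[0,1]$, neither choice depends on $D$.

For the second assertion, fix a rational $\varepsilon>0$ with $(\gamma K+\varepsilon)/\sigma<K-\varepsilon$. When $T\ge T_0$, "yes" instances have $v_L\ge K-\varepsilon$ and "no" instances do not. When $T<T_0$, we test $v_T\ge K$ directly. In both cases the horizon to be examined is bounded by a constant, so a joint policy can be guessed and evaluated in polynomial time. □

## 5 Exceeding the Agreement Probability is Hard

We now show that $\sigma$ cannot be replaced by any larger ratio. We first describe the games from which we reduce. We then outline the reduction and its analysis, give both formally, and end the section with the main theorem.

### 5.1 Survival Games

**Definition:** A *survival game* consists of:

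- finite sets $X_1,X_2$ of local states and $B_1,B_2$ of moves;
- a rational distribution on a finite set $W$ of symbols;
- update maps $f_i:X_i\times B_i\times W\to X_i$;
- a set of *safe* tuples in $X_1\times X_2\times B_1\times B_2$.

Play begins at a pair of local states. At each step, agent $i$ chooses a move $b_i$ as a function of its own local states so far. The step *passes* if $(x_1,x_2,b_1,b_2)$ is safe. A fresh symbol $w$ is then drawn, and each $x_i$ is replaced by $f_i(x_i,b_i,w)$.

Let $\lambda_n$ be the largest probability that steps $0,\dots,n$ all pass, over all strategies and *all starting pairs*. The game is *winnable* if some starting pair and strategies pass every step with probability 1.

The same hidden symbols drive both local states, but neither agent can influence what the other sees. The reduction depends on this property. Appendices A and B show that the games are hard despite it.

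**Lemma 4.** *From a set of tile types and compatibility relations, one can compute a survival game that is winnable if the plane has a consistent tiling, and has $\lambda_n\to0$ otherwise.*

**Lemma 5.** *For each language in NEXP, there is a polynomial-time map from inputs to survival games with the following property. Inputs in the language give winnable games. For all other inputs, $\sum_n\lambda_n$ is bounded by a fixed polynomial in the input length.*

### 5.2 Overview of the Reduction

The process cannot keep the local states, since a reset would erase them. It therefore issues each agent a *ticket*, which holds that agent's local state and some authentication data. At the next step the agents present their tickets along with their moves. Whether two tickets form a *valid* pair can be checked without any memory.

The state records the last pair issued. If there has been no reset, the process insists on getting that pair back. After a reset it has to accept any valid pair.

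When a step is in order, the process pays 1 and issues a new valid pair. Otherwise it pays 0 and issues an invalid pair. Each ticket of an invalid pair, taken alone, looks exactly like a ticket of a valid pair. A failure is thus carried forward by the agents themselves, through any number of resets, and neither agent can see it.

To recover from a failure, the agents must *forge*, that is, present tickets they were not issued. They can agree on a valid pair in advance, but both must present it at the same time, and a reset must have just occurred. Trying again may destroy an earlier success. Only the last attempt matters, as in the marking game.

### 5.3 Overview of the Correctness Proof

The construction has a parameter $q$, a large prime. Call a step *good* if it pays 1. If the survival game is winnable, honest play makes every step good.

For the converse, fix a joint policy and a step $n$. Let $\tau_i$ be the last time in $\{1,\dots,n\}$ at which agent $i$ forges, or 0 if there is none. We will prove three claims.

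**Claim 1.** $\Pr[\text{step } n \text{ is good and } \tau_1=\tau_2=0]\le\lambda_n$.

**Claim 2.** $\Pr[\text{step } n \text{ is good and } \tau_1\ne\tau_2]\le4/q$.

**Claim 3.** $\Pr[\text{step } n \text{ is good and } \tau_1=\tau_2\ge1]\le\sigma+q^{-1/2}$.

Claim 3 is the delicate one. The joint law of the tickets depends on whether the last forgery worked, and the agents might use this to coordinate their later attempts. They have unlimited time to do so, so a small error per step would not be enough. We obtain an error that does not grow with $n$.

### 5.4 Formal Presentation of the Reduction

Fix a survival game and a prime $q\ge\max\{3,|X_1|,|X_2|\}$. Regard $X_1$ and $X_2$ as subsets of the field $\mathbb F$ with $q$ elements. The process $D$ that we build does not depend on $\nu$.

#### 5.4.1 Shares and Tickets

A *line* is a pair $\ell=(g,h)\in\mathbb F^2$, and a *point* is a pair $\pi=(\xi,\eta)\in\mathbb F^2$. We call both *shares*. For $x\in\mathbb F$, their *offset* is

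$$\mathrm{off}_x(\ell,\pi)=\eta-x\xi^2-g\xi-h.$$

An *$(x,e)$-sharing* is a uniformly random pair $(\ell,\pi)$ with $\mathrm{off}_x(\ell,\pi)=e$. Checking a polynomial at a point held by another party is a form of the information checking of Rabin and Ben-Or (1989).

A *ticket* for agent $i$ is a triple $k_i=(x_i,\ell_i,\pi_i)$ consisting of a local state in $X_i$, a line and a point. A pair of tickets is *valid* if

$$\mathrm{off}_{x_1}(\ell_1,\pi_2)=0\quad\text{and}\quad\mathrm{off}_{x_2}(\ell_2,\pi_1)=0.$$

#### 5.4.2 States, Actions and Rewards

The states are $s_0$ and all pairs of tickets. An action of agent $i$ is a ticket $k_i$, which it *presents*, together with a move $b_i$. A step is *good* if all of the following hold:

1. The presented pair is valid.
2. The presented local states and the moves form a safe tuple.
3. The current state is either $s_0$ or the presented pair.

The reward is 1 for a good step and 0 otherwise.

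#### 5.4.3 Transitions

The distribution $P(s,a,\cdot)$ produces a pair of tickets as follows.

1. Draw a symbol $w$ and set $x_i'=f_i(x_i,b_i,w)$, where $x_i$ is the presented local state.
2. If the step is good, set $e_1=e_2=0$. Otherwise draw $e_1,e_2$ independently and uniformly from $\mathbb F\setminus\{0\}$.
3. Independently draw an $(x_1',e_1)$-sharing $(\ell_1',\pi_2')$ and an $(x_2',e_2)$-sharing $(\ell_2',\pi_1')$.

The new tickets are $k_i'=(x_i',\ell_i',\pi_i')$. They form a valid pair exactly when the step is good. Note that $P$ never leads to $s_0$.

#### 5.4.4 Observations

The distribution $O(s,a,s',\cdot,\cdot)$ *issues* a pair of tickets and draws a third sharing.

- If $s'\ne s_0$, the issued pair is $s'$, and the third sharing is a $(0,0)$-sharing.
- If $s'=s_0$, the issued pair is drawn from $P(s,a,\cdot)$, and the third sharing is an independent $(0,1)$-sharing.

Agent $i$ observes its own ticket. Agent 1 also observes the line of the third sharing, and agent 2 observes its point.

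The offset of the third sharing tells whether $s'=s_0$. If $s'\neq s_0$, then $s'$ is the issued pair. So $D$ is a DEC-MDP. It has more than $q$ states, and its tables can be written in time polynomial in $q$ and the size of the survival game.

### 5.5 Formal Correctness Argument

**Lemma 6.** *If the survival game is winnable, then $v_T=1$ for every $T$ and every $\nu$.*

**Proof:** At time 0 the agents present a fixed valid pair that contains the winning starting pair. After that they present the tickets they are issued. They choose moves by the winning strategies. By induction, every step is good. □

For the other direction we need two facts about correlation, both proved in Appendix C. The second is a special case of the monotonicity of maximal correlation under wirings (Beigi & Gohari, 2015), which extends a theorem of Witsenhausen (1975).

**Definition:** A random pair $(U,U')$ is *$\rho$-weak* if both marginals are uniform and

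$$|\mathrm{Cov}(F(U),G(U'))|\le\rho\sqrt{\mathrm{Var}\,F(U)\ \mathrm{Var}\,G(U')}$$

for all real functions $F$ and $G$.

**Lemma 7.** *Every $(x,e)$-sharing, and every mixture of such sharings, is $q^{-1/2}$-weak.*

**Lemma 8.** *Let $(U_1,U_1'),\dots,(U_N,U_N')$ be random pairs, each of which is $\rho$-weak conditional on any value of the earlier pairs. Then the pair of sequences $\big((U_j)_j,(U_j')_j\big)$ is $\rho$-weak.*

Now fix $\nu$, a joint policy and a step $n$. Agent $i$ *forges* at time $t\ge1$ if the ticket it presents in step $t$ differs from the ticket issued to it at time $t$.

The issued pair has law $P(s,a,\cdot)$ whether or not there is a reset. We can therefore generate a run in two stages. First draw the *scenario*

$$\omega=(Z_t,Y^1_t,Y^2_t,w_t)_{1\le t\le n},$$

where $w_t$ is the symbol used for the tickets issued at time $t$. Then draw the $3n$ sharings in order. The third sharing at time $t$ is a $(0,Z_t)$-sharing. Let $U^i_t$ denote the three shares that agent $i$ receives at time $t$. The following properties will be used repeatedly.

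**(a)** Agent $i$'s observations and actions through time $t$ are functions of $Y^i$, $w$ and $U^i$ through time $t$. This follows by induction, because $f_i$ involves nothing presented by the other agent.

**(b)** Given $\omega$ and the earlier sharings, each sharing is $q^{-1/2}$-weak, by Lemma 7. In particular, given $\omega$ and all sharings through time $t$, the later shares of either one agent are independent and uniform.

**(c)** If step $n$ is good, then so are all the steps from $\max(\tau_1,\tau_2)$ to $n$. Indeed, if step $t\ge1$ is good and nobody forges at time $t$, then the pair issued at time $t$ was valid, so step $t-1$ was good.

#### 5.5.1 Proof of Claim 1

By (c), the event in Claim 1 is that nobody forges and steps $0,\dots,n$ are all good. Its probability does not change if we modify the process to use $e_1=e_2=0$ at every step.

An $(x,0)$-sharing can be generated by choosing $\xi,\eta,g$ uniformly and setting $h=\eta-x\xi^2-g\xi$. In the modified process, draw in advance all these triples $(\xi,\eta,g)$, all resets and alarms, and all third sharings. These draws are independent of the symbols $w_t$. Fix their values.

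Agent $i$'s point is now fixed, and its line depends only on its own issued local state. Its observations are therefore functions of its own local states, and its policy defines a strategy for the survival game.

Play these strategies with the same symbols, starting from the local states presented at time 0. As long as nobody forges, the two runs have the same local states and moves. So the event in Claim 1 implies that steps $0,\dots,n$ of the survival game pass, which has probability at most $\lambda_n$. □

#### 5.5.2 Proof of Claim 2

Let $A_t$ be the event that agent 1 forges at time $t$ and its presented ticket forms a valid pair with the ticket issued to agent 2. By (c), if step $n$ is good and $\tau_1>\tau_2$, then $A_{\tau_1}$ occurs.

Let $H_t$ consist of $\omega$, all sharings before time $t$, and $U^1_t$. It determines whether step $t-1$ was good, both issued local states, and the ticket that agent 1 presents. We show that $\Pr[A_t\mid H_t]\le2/q$. Suppose that agent 1 forges. There are three cases.

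- *Step $t-1$ was not good.* Given $H_t$ and the first coordinate of $\pi_2$, its second coordinate is uniform over $q-1$ values. At most one of them gives a valid pair, so the probability is at most $1/(q-1)\le2/q$.
- *Step $t-1$ was good, and agent 1 changes $(x_1,\ell_1)$.* Validity requires two distinct polynomials of degree at most 2 to agree at the first coordinate of $\pi_2$. That coordinate is uniform given $H_t$, so the probability is at most $2/q$.
- *Step $t-1$ was good, and agent 1 changes only $\pi_1$.* Given $H_t$, the line $\ell_2$ is uniform among the $q$ lines with $\mathrm{off}_{x_2}(\ell_2,\pi_1)=0$. At most one of them also has offset zero at the presented point, so the probability is at most $1/q$.

Let $\phi_t$ be the probability that $\tau_1=t$, given $\omega$ and all sharings through time $t$. By (a) and (b), it depends only on $\omega$ and $U^1_1,\dots,U^1_t$, so $H_t$ determines it. Hence

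$$\Pr[\tau_1=t,\ A_t]=\mathbb E[\phi_t\mathbf 1_{A_t}]\le\frac2q\,\mathbb E[\phi_t]=\frac2q\Pr[\tau_1=t].$$

The sum over $t$ is at most $2/q$. The case $\tau_2>\tau_1$ is symmetric. □

#### 5.5.3 Proof of Claim 3 and the Main Theorem

Suppose that step $n$ is good and $\tau_1=\tau_2=t\ge1$. By (c), step $t$ is good although the presented pair differs from the issued pair. The state at time $t$ must then be $s_0$, so $Z_t=1$. It is therefore enough to bound $\Pr[\tau_1=\tau_2\ge1,\ Z_{\tau_1}=1]$.

Condition on $\omega$, and put $r^i_t=\Pr[\tau_i=t\mid\omega]$. By (a), $\tau_i$ is now a function of $U^i=(U^i_t)_{t\le n}$. By (b) and Lemma 8, the pair $(U^1,U^2)$ is $q^{-1/2}$-weak. Applying this to indicator functions gives

$$\Pr[\tau_1=\tau_2=t\mid\omega]\le r^1_tr^2_t+q^{-1/2}\sqrt{r^1_tr^2_t}.$$

Since $\sum_t r^i_t\le1$, the Cauchy–Schwarz inequality gives $\sum_t\sqrt{r^1_tr^2_t}\le1$. Thus

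$$\Pr[\tau_1=\tau_2\ge1,\ Z_{\tau_1}=1]\le\mathbb E\Big[\sum_{t=1}^nZ_t\,r^1_tr^2_t\Big]+q^{-1/2}.$$

To interpret the expectation, consider the following randomized marking rules. Draw the symbols $w$, and draw $U^1$ and $U^2$ uniformly, all independently of one another and of the resets and alarms. Agent $i$ marks time $t$ if the functions in (a) say that it forges at time $t$. This decision uses only its own alarms through time $t$ and the extra randomness.

Given $\omega$, each $U^i$ is uniform both here and in the real process. So agent $i$'s last mark is at $t$ with probability $r^i_t$, and here the two last marks are independent given $\omega$. The expectation above is thus the probability that these rules succeed, which is at most $\sigma$. □

Adding the three claims and averaging over the steps gives, for every $\nu$ and every finite $T$,

$$v_T\le\sigma(\nu)+q^{-1/2}+\frac4q+\frac1T\sum_{n<T}\lambda_n.\tag{1}$$

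**Theorem 2.** *Let $\nu$ be any reset law, and let $\sigma(\nu)<\gamma<1$. The short-horizon version of $\mathrm{GAP}(\nu,K,\gamma)$ is NEXP-complete, and the long-run version is undecidable. Both statements hold even for two-agent DEC-MDPs.*

**Proof:** Fix a rational $\varepsilon>0$ with $\sigma+2\varepsilon\le\gamma$. We always take $q$ large enough that $q^{-1/2}+4/q\le\varepsilon$, and we multiply the rewards of $D$ by $K$. By Lemma 6, a winnable game then gives value $K$ at every horizon.

For the long-run version, apply the construction to the game of Lemma 4. If the plane has no consistent tiling, then $\lambda_n\to0$, and (1) gives $v_\infty\le\gamma K$. Undecidability follows from Fact 1.

For the short-horizon version, apply it to the game of Lemma 5. Let $T$ be the polynomial bound of that lemma divided by $\varepsilon$, rounded up. Choose a prime $q>T$ of polynomial magnitude, so that $T<|S|$. For inputs outside the language, (1) gives $v_T\le\gamma K$. This proves NEXP-hardness.

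Membership in NEXP follows from Theorem 1 of Bernstein et al. (2002), which places the threshold problem for DEC-POMDPs with $T<|S|$ in NEXP. □

**Corollary 1.** *Fix a reset law $\nu$. There is an algorithm that computes $v_\infty$ to any requested additive accuracy, for all two-agent DEC-MDPs with rewards in $[0,1]$, if and only if a reset can be common knowledge. The same holds for DEC-POMDPs.*

**Proof:** If a reset can be common knowledge, then $\sigma=1$ and Lemma 1 supplies explicit marking rules. The constant $L$ of Theorem 1 can then be computed from the requested accuracy, and the algorithm outputs $v_L$. Otherwise $\sigma<1$, and Theorem 2 applies. □

## 6 Discussion

For two agents, we have determined how much random resets simplify approximate planning. A constant planning horizon attains any ratio below $\sigma$, up to an arbitrarily small additive error. For the long-run value, no algorithm attains any ratio above $\sigma$. The policy behind the upper bound is simple: solve a short problem, and periodically try to restart its solution together.

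The result also separates centralized from decentralized control. A controller that sees both observations of a DEC-MDP faces an ordinary MDP. Two separate agents face an undecidable problem even if 99% of the steps are resets, or if each of them detects 99% of the resets. Assumptions about how quickly the state forgets its past therefore cannot, by themselves, justify approximation schemes in this model. The agents must also be able to agree on when it forgot.

Several questions remain. We have not settled the boundary case $\gamma=\sigma$. We have no general closed form for $\sigma$, only the bounds of Lemma 1. The proof of Claim 3 is specific to two agents. Finally, our reduction lets observations depend on the previous state and actions. If they may depend only on the new state, Theorem 1 still holds, but we do not know whether its ratio is optimal.

## A Proof of Lemma 4

The game is played in rounds. In each round, two cells with nonnegative coordinates are generated bit by bit, least significant bits first. A symbol $w$ is uniformly random and consists of a selector $j\in\{1,2\}$, one bit for each of the four coordinates, and an end flag.

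Agent 1's local state holds the latest four bits, the end flag, and the state of a constant-size automaton. As in Bernstein et al. (2002), the automaton determines whether the cells are equal, whether the second is the right or upper neighbor of the first, or whether none of these holds.

Agent 2's local state holds a selector $j$, the latest two bits of cell $j$, and the end flag.

When an agent's own end flag is set, its next update begins a new round. Agent 1 restarts the automaton, and agent 2 adopts the selector of the new symbol. At other times agent 2 keeps its selector.

A move of agent 1 is a pair of tile types, and a move of agent 2 is one tile type. A step can fail only when both end flags are set. It then passes if both of the following hold:

- Agent 1's tiles are equal, horizontally compatible or vertically compatible, as the relation between the cells requires.
- Agent 2's tile equals agent 1's $j$th tile.

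If the plane has a consistent tiling, the agents start from the end of a possible round and always answer according to that tiling. The game is then winnable.

Otherwise, some square of side $2^k$ with $k\ge1$ has no consistent tiling. From any starting pair, the end flags agree from time 1 on. Call a round *proper* if it follows an end flag set at time 1 or later.

Condition on everything before a proper round. If the round has length $k$, agent 2 answers according to a function $F_j$ of its cell, and agent 1's answer does not depend on $j$. Suppose that every outcome of length $k$ passed. Equal cells would force $F_1=F_2$, and neighboring cells would make this function a consistent tiling of the square. So some outcome fails, and the round fails with conditional probability at least $2^{-5k-1}$.

The first $r$ proper rounds thus all pass with probability at most $(1-2^{-5k-1})^r$. The probability that they are complete by step $n$ does not depend on the strategies, and it tends to 1. Hence $\lambda_n\to0$. □

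## B Proof of Lemma 5

Let $M$ be the machine of Fact 2, and fix an input. We may assume that $M$ uses a coin string $r$ of fixed length and makes a fixed number of queries, each in $\{0,1\}^m$. We first build a game with a polynomial-time referee, and then turn it into a survival game.

**The refereed game.** We use the variable-by-variable reduction of Lund, Fortnow, Karloff and Nisan (1992) to replace all the queries by one random query; compare Kalai and Raz (2008).

Let $\mathbb K$ be the smallest field of characteristic 2 with at least $3m$ elements. Given an oracle $\Theta_0:\{0,1\}^m\to\{0,1\}$ and elements $y_1,\dots,y_m\in\mathbb K$, define

$$\Theta_j(z)=\Theta_{j-1}(0z)+y_j\Theta_{j-1}(1z),\qquad z\in\{0,1\}^{m-j}.$$

The game proceeds as follows.

1. Agent 1 receives a random $r$ and states an answer bit for each query. These answers must make $M$ accept. Each answer becomes the current *claim* for its query.
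2. For $j=1,\dots,m$, agent 1 states two elements $c_0,c_1\in\mathbb K$ for each query. The element indexed by the $j$th bit of the query must equal the current claim. Both agents then receive a uniform $y_j$, and the claim becomes $c_0+y_jc_1$.
3. Agent 1 states a final element, which must equal all the claims.
4. Agent 2, who has seen only $y=(y_1,\dots,y_m)$, must state the same element.

For an input in the language, the agents always win by using an accepting oracle. In stage $j$, agent 1 states $\Theta_{j-1}(0z)$ and $\Theta_{j-1}(1z)$, where $z$ is the last $m-j$ bits of the query. At the end, both state the single value of $\Theta_m$.

For any other input, fix deterministic strategies. Call $r$ *strong* if the agents win with probability greater than $2/3$ over $y$. Suppose that one query receives two different answers under strong strings $r$ and $r'$, possibly equal. For more than a third of all $y$, both plays win. For such $y$ the two claims start out different and both end equal to agent 2's element.

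At some stage $j$, therefore, the claims differ beforehand and agree afterward. The two stated pairs $(c_0,c_1)$ then differ, and $y_j$ is a root of a nonzero polynomial of degree at most 1 that was fixed before $y_j$ was drawn. This happens with probability at most $m/|\mathbb K|\le1/3$, a contradiction.

The answers given under strong strings thus agree with one oracle, and $M$ accepts that oracle on every strong string. So at most half of the strings are strong, and the agents win with probability at most $\frac12+\frac12\cdot\frac23=\frac56$.

**The survival game.** By the Cook–Levin construction, there is a polynomial-size 3-CNF formula $\Phi(z_1,\dots,z_N)$ with the following properties. Its first variables are the bits that agent 1 receives and states, in chronological order. An assignment to these variables extends to a satisfying assignment exactly when it obeys rules 1–3.

A round has $N+1$ steps, and moves are bits. Each local state contains a cyclic step counter, and a step fails if the counters differ.

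At step $t\le N$ of the round, the bit $z_t$ is produced. If it is a bit of $r$ or $y$, it is a fair coin taken from the latest symbol and shown in agent 1's local state. The bits of $y$ are shown in agent 2's local state too. Every other $z_t$ is agent 1's move. While agent 1 states the bits of its final element, a step fails unless the two moves are equal.

The formula is enforced by a spot check like that of Bernstein et al., with the stored bits masked so that nothing passes from agent 1 to agent 2. There are three independent *samplers*. For each sampler, a symbol contains a flag $e$, equal to 1 with probability $1/N$, and an independent fair bit $u$. Each agent keeps one accumulator bit per sampler. On leaving step $t\le N$:

- Agent 1's accumulator increases by $ez_t+u$ modulo 2.
- Agent 2's accumulator increases by $u$ modulo 2.
- Agent 2's local state records whether the flag has been 1 never, once or more often, and if once, at which step.

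If a flag was 1 exactly once, the sum of the two accumulators is the bit $z_t$ at the recorded step. Step $N+1$ fails if this holds for all three samplers and the three recovered bits falsify a clause of $\Phi$. Leaving step $N+1$ clears the accumulators and records. Each update uses only the agent's own local state, its own move and the symbol, so this is a survival game of polynomial size.

For an input in the language, the agents start at step $N+1$ with cleared records and play honestly. They never fail.

For any other input, condition on everything before a round that follows a clearing, and let $\theta$ be the probability that the round contains a failure. Given the flags, agent 1's coins and accumulator increments are independent and uniform, because the bits $u$ are fresh. Hence $z$ is independent of the flags.

A sampler selects one given position and no other with probability $\frac1N(1-\frac1N)^{N-1}\ge\frac1{3N}$. Therefore

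$$\Pr[\Phi(z)\text{ is false}]\le27N^3\theta.$$

On the other hand, fixing all flags and bits $u$ turns the agents' behavior into strategies for the refereed game. So with probability at least $1/6$, either $\Phi(z)$ is false or the final elements differ. It follows that $(27N^3+1)\theta\ge1/6$.

From any starting pair with equal counters, the first clearing occurs within $N+1$ steps. Each later round fails with conditional probability $\Omega(N^{-3})$, whatever the strategies. Hence $\sum_n\lambda_n=O(N^4)$. □

## C Proofs of Lemmas 7 and 8

**Proof of Lemma 7:** An $(x,e)$-sharing is obtained by choosing $\ell=(g,h)$ and $\xi$ uniformly and setting $\eta=\eta_\ell(\xi)$, where $\eta_\ell(\xi)=x\xi^2+g\xi+h+e$. Both marginals are uniform.

Let $G$ be a function of the point with mean zero. For a uniform line, the $q$ values $\eta_\ell(\xi)$ are uniform and pairwise independent. Therefore

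$$\mathbb E\big[\mathbb E[G\mid\ell]^2\big]=\mathrm{Var}\Big(\frac1q\sum_\xi G(\xi,\eta_\ell(\xi))\Big)\le\frac1q\,\mathbb E[G^2].$$

By Cauchy–Schwarz, $|\mathbb E[FG]|\le q^{-1/2}\sqrt{\mathbb E[F^2]\,\mathbb E[G^2]}$ for every function $F$ of the line. All sharings have the same marginals, so the inequality is preserved by mixtures. □

**Proof of Lemma 8:** Each $U_j$ is uniform given the earlier pairs, so the sequence $U=(U_j)_j$ is uniform. The same holds for $U'$.

Let $F_j(U_1,\dots,U_j)$ be the average of $F$ over the remaining coordinates, and put $d_j=F_j-F_{j-1}$. Define $d'_j$ from $G$ and $U'$ in the same way. Given the first $j-1$ pairs, $d_j$ is a function of $U_j$ with mean zero, and $d'_j$ is a function of $U'_j$ with mean zero. Every product of two differences with distinct indices therefore has mean zero. Consequently

$$\mathrm{Cov}(F,G)=\sum_j\mathbb E[d_jd_j'],\qquad\mathrm{Var}\,F=\sum_j\mathbb E[d_j^2],\qquad\mathrm{Var}\,G=\sum_j\mathbb E[d_j'^{\,2}].$$

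Applying the hypothesis conditionally, and then Cauchy–Schwarz, gives $|\mathbb E[d_jd_j']|\le\rho\sqrt{\mathbb E[d_j^2]\,\mathbb E[d_j'^{\,2}]}$. A second use of Cauchy–Schwarz, over $j$, completes the proof. □
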